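\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bS}{\mathbf S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calK}{\mathcal K}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The canonical duality gap in finite elasticity]
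{The Canonical Duality Gap in Discretized Finite Elasticity:
Sharp Rates and the Twist of the Tension Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite elements turn a stored energy that is uniformly convex in the Green
strain, such as the St.~Venant--Kirchhoff energy, into a nonconvex
minimization problem. We determine how far its canonical dual lies below its
global minimum. If the relaxed solution is Lipschitz and piecewise $H^2$, the
gap is $O(h^{1/2})$ in the mesh size $h$. In three dimensions this order is
attained, on structured meshes and for elements of every degree, whenever the
body folds under biaxial tension and the planes of tension are not integrable.
For integrable planes the bound improves to $O(h^{2/3})$, which is also sharp.
Explicit examples with analytic data are given.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

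The subject of this paper is the discretized finite deformation problem
\begin{equation}\label{primal}
(\calP_h):\quad P_h=\min\Big\{\Pi(u)=\int_\Omega V(\bE(\nabla u))\,dx-L(u)
\;\Big|\; u\in\calU_h\Big\},
\end{equation}
where $\bE(\bF)=\frac12(\bF^T\bF-\bI)$ is the Green strain. The body
$\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz
polyhedron. The function $V$ is smooth on the symmetric matrices, and its
Hessian is bounded below by a positive constant. The main example is the
St.~Venant--Kirchhoff material
\[
V(\bE)=\tfrac\lambda2(\tr\bE)^2+\mu|\bE|^2,\qquad \lambda,\mu>0,
\]
to which convex exponential terms may be added. The dead load is
$L(u)=\int_\Omega f\cdot u+\int_{\partial\Omega}f_s\cdot u$, with $f,f_s$ square
integrable.

The admissible set $\calU$ consists of the Lipschitz maps
$\overline\Omega\to\R^d$ that equal a given affine map $g$ on a nonempty union
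$\Gamma$ of faces of $\Omega$. We use conforming, shape-regular, quasi-uniform
simplicial meshes that resolve $\Gamma$ and have diameters at most $h$. The set
$\calU_h\subset\calU$ consists of the piecewise polynomials of a fixed degree
$k\ge1$, and $X_h$ is the corresponding space of scalar functions vanishing on
$\Gamma$. The meshes are called \emph{structured} if their face normals lie in
a finite set independent of $h$.

Problem $(\calP_h)$ is a principal motivation of canonical duality theory,
which began with Gao and Strang \cite{GS} and is surveyed in \cite{GRL}. Dual
finite element methods were proposed in \cite{G96,SG}, and analytic solutions
for the St.~Venant--Kirchhoff material were studied in \cite{GH}.
Morales-Silva and Gao \cite{MG} took sums of exponentials and quartic
polynomials as a model of $(\calP_h)$. In their theory, a stationary point of
the dual function in a convex set $\calS_a^+$ yields the global minimizer. They
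asked whether such a point exists whenever the minimizer is unique, and whether
perturbation of the data leads to an algorithm. Both questions turn on how far
the dual value $D_h$ can lie below $P_h$.

The theory for unconstrained problems has been reexamined by Z\u{a}linescu
\cite{Z}. Exactness criteria for the related semidefinite relaxations are given
in \cite{WK}, and a different dual principle for elasticity in \cite{SGA}.
These results do not estimate $P_h-D_h$.

For the continuum, Pipkin \cite{P} and Le~Dret and Raoult \cite{LR} showed
that the relaxed energy is convex. Its infimum $P_0$ is approached by folding
the body more and more finely. The cost of such microstructure on a mesh has
been studied mostly for affine data. There a simple laminate gives the upper
bound $O(h^{1/2})$ \cite{CCK,Lu}, which is limited by a boundary layer.
Branching in the manner of Kohn and M\"uller \cite{KM} improves it to
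$O(h^{2/3})$. Sharp finite element estimates for model problems go back to
Chipot and M\"uller \cite{CM}, and other exponents are known for laminates of
higher order \cite{RT}. In all the sharp results known to us, the directions of
lamination are constant in space.

Under a general load these directions vary, and a new obstruction appears in
the interior of the body. In biaxial tension the creases should be orthogonal
to the one stress-free direction $n(x)$. If $n\cdot\curl n\ne0$, no surface is
orthogonal to $n$. We prove that folds of spacing $\ell$ then cost an energy of
order at least $\ell$, however they branch. The mesh adds a cost $h/\ell$. The
dual problem can replace folds by smooth waves, for which the mesh adds only
$(h/\ell)^2$. For linear elements the outcome is
\[
P_h-P_0\asymp h^{1/2},\qquad D_h-P_0\asymp h^{2/3},\qquad
P_h-D_h\asymp h^{1/2}.
\]
The first and third rates hold for every degree $k$, and no Lipschitz,
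piecewise $H^2$ relaxed solution gives a worse rate (Theorem~\ref{main}).

It follows that for elasticity the first question of \cite{MG} has a negative
answer on every fine structured mesh, and that small changes of the load do not
restore duality. On the positive side, one small convex problem and an explicit
formula give a deformation within $O(h^{1/2})$ of the global minimum.

Throughout, $h$ is sufficiently small. Positive constants $c,C$ may depend on
the data, on $k$, on the mesh family and on the relaxed solution, but not on
$h$. We write $I_h$ for piecewise \emph{linear} nodal interpolation and use its
standard error estimates \cite{Ci}.

\section{Canonical Dual Problem and Relaxed Solutions}

The facts in this section are known in substance \cite{GS,P,LR}. We derive them
in the form needed later.

Let $V^*$ be the Legendre conjugate of $V$. For a bounded field $\bS$ of
symmetric matrices, the total complementary function and the canonical dual
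function are
\[
\Xi(u,\bS)=\int_\Omega\big(\bS:\bE(\nabla u)-V^*(\bS)\big)-L(u),
\qquad \Pi^d(\bS)=\inf_{u\in\calU_h}\Xi(u,\bS).
\]
The function $\Xi$ is quadratic in $u$. Its Hessian $\bG(\bS)$ is the form
$z\mapsto\int\bS:\nabla z^T\nabla z$ on $X_h^d$. Thus $\Pi^d$ is finite exactly
on the set $\calS_a^+$ where $\bG(\bS)\succeq0$ and the linear equation
$\nabla_u\Xi=0$ is solvable. The dual problem is
\begin{equation}\label{dual}
(\calP_h^d):\quad D_h=\sup\{\Pi^d(\bS)\mid \bS\in\calS_a^+\}.
\end{equation}
For $k=1$, Jensen's inequality allows $\bS$ to be taken constant on each
simplex, which is the finite-dimensional construction of \cite{MG}. A
stationary point of $\Xi$ with $\bS\in\calS_a^+$ forces $D_h=P_h$.

For $\phi:\Omega\to\R^q$ we define the \emph{lifted energy}
\[
\Pi(u,\phi)=\int_\Omega V\big(\bE(\nabla u)+\tfrac12\nabla\phi^T\nabla\phi\big)-L(u).
\]

Next fix a matrix $\bF$. Let $\bM=\bM(\bF)$ be the unique minimizer in
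\[
\overline W(\bF)=\min_{\bM\succeq0}V\big(\bE(\bF)+\tfrac12\bM\big),
\]
and put
\[
\bC(\bF)=\bF^T\bF+\bM,\qquad \bA=\tfrac12(\bC-\bI),\qquad \bS(\bF)=\nabla V(\bA).
\]
The minimizer is characterized by
\begin{equation}\label{compl}
\bS\succeq0,\qquad \bM\succeq0,\qquad \bS:\bM=0 .
\end{equation}
For any matrix $\bB$ and any $\bN\succeq0$, set $\bD=\frac12(\bB^T\bB+\bN-\bC)$
and
\begin{align*}
H(\bF;\bB,\bN)={}&\tfrac12\,\bS:\big[(\bB-\bF)^T(\bB-\bF)+\bN\big]\\
&+\big[V(\bA+\bD)-V(\bA)-\bS:\bD\big].
\end{align*}
The first term is nonnegative. The second is at least $c|\bD|^2$, and at most
$C|\bD|^2$ on bounded sets. Expanding $\bS:\bD$ and using $\bS:\bM=0$ gives
\begin{equation}\label{point}
V\big(\bE(\bB)+\tfrac12\bN\big)=\overline W(\bF)+\bF\bS:(\bB-\bF)+H(\bF;\bB,\bN).
\end{equation}
Hence $\overline W$ is convex and $\bF\bS(\bF)$ is a subgradient. This
subgradient is locally Lipschitz by Lemma~\ref{matrix}, so it is the gradient.
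The zeros of $H(\bF;\cdot,0)$ are the \emph{wells}
\[
\calK(\bF)=\{\bB\mid \bB^T\bB=\bC,\ (\bB-\bF)\bS=0\}.
\]

Finally let $\overline\Pi(u)=\int\overline W(\nabla u)-L(u)$ and
$P_0=\inf_\calU\overline\Pi$. This number is finite, because
$\overline W(\bF)\ge c|\bF|^4-C$. A minimizer $\bar u\in\calU$ of
$\overline\Pi$ is called a \emph{relaxed solution}.

\begin{thm}[Lifting and energy identity]\label{lift}
We have
\[
D_h=\min\{\Pi(u,\phi)\mid u\in\calU_h,\ \phi\in X_h^q,\ q\ge1\},
\qquad P_0\le D_h\le P_h .
\]
If $\bar u$ is a relaxed solution, then for $u\in\calU$ and Lipschitz $\phi$,
\begin{equation}\label{ident}
\Pi(u,\phi)-P_0=\int_\Omega H(\nabla\bar u;\nabla u,\nabla\phi^T\nabla\phi).
\end{equation}
\end{thm}

\begin{proof}
Write $\bN=\nabla\phi^T\nabla\phi$. If $\bG(\bS)\succeq0$ and $\phi\in X_h^q$,
then $\int\bS:\bN\ge0$, and Fenchel's inequality gives
$\Xi(u,\bS)\le\Pi(u,\phi)$. This proves one inequality in the formula for
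$D_h$.

The field $\bN$ depends only on the positive semidefinite tensor
$\sum_j\phi_j\otimes\phi_j\in X_h\otimes X_h$, so $q=\dim X_h$ suffices. By
coercivity there is a minimizer $(u,\phi)$. Put
$\bS=\nabla V(\bE(\nabla u)+\frac12\bN)$. Appending a small component to $\phi$
shows that $\bG(\bS)\succeq0$. Rescaling $\phi$ shows that $\int\bS:\bN=0$.
Varying $u$ shows that $u$ is stationary for the convex function
$\Xi(\cdot,\bS)$. Therefore $\Pi^d(\bS)=\Xi(u,\bS)=\Pi(u,\phi)$.

The bounds on $D_h$ follow from $\overline\Pi(u)\le\Pi(u,\phi)$ and
$\Pi(u,0)=\Pi(u)$. To obtain \eqref{ident}, integrate \eqref{point} with
$\bF=\nabla\bar u$ and use the Euler--Lagrange equation
$\int\bF\bS:\nabla(u-\bar u)=L(u-\bar u)$.
\end{proof}

\section{Sharp Duality Gap Theory}

We need three definitions. A relaxed solution is \emph{regular} if $\Omega$ is,
up to a null set, a finite disjoint union of Lipschitz domains $\Omega_j$ with
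$\bar u\in H^2(\Omega_j)$. Its gradient may jump between the pieces, and its
stress may change rank.

A map $\bar u$ is \emph{simply folded} on an open set if $\bar u$ and
$\bS(\nabla\bar u)$ are smooth there and, at $\bF=\nabla\bar u(x)$,
\begin{equation}\label{simple}
\rank\bS=d-1,\qquad \bM\ne0,\qquad \bC\succ0 .
\end{equation}
Then $\ker\bS$ is locally spanned by a smooth unit field $n$. By
Lemma~\ref{wells} there are exactly two wells,
\begin{equation}\label{two}
\bF^\pm=\nabla\bar u+\gamma(\pm1-a)\,b\otimes n,
\qquad \gamma>0,\quad |a|<1,\quad |b|=1,
\end{equation}
and $\gamma,a,b$ can locally be chosen smooth.

For $d=3$, we call $\bar u$ \emph{twisted} if on some ball in $\Omega$ it is
simply folded and $n\cdot\curl n\ne0$.

The first lemma builds branched folds in an arbitrary open set. It uses the
period-doubling idea of \cite{KM}. We write $\EE$ for the mean over a phase
$\sigma$ that is uniformly distributed in $[0,1]$.

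\begin{lemma}[Folding]\label{fold}
Let $Q\subset\Omega$ be open, let $\bF$ be any matrix, and put
\[
\kappa=\sqrt{\tr\bC(\bF)},\qquad t(x)=\dist(x,\R^d\setminus Q),\qquad
\theta=\min\{1,(h/t)^{1/3}\}.
\]
There is a piecewise linear $z\in X_h^d$, depending on $\sigma$, that vanishes
on every closed simplex not contained in $Q$ and satisfies
\[
|z|\le C\kappa h^{1/3}(\max t)^{2/3},\qquad |\nabla z|\le C\kappa,\qquad
\EE\dist^2\big(\bF+\nabla z,\calK(\bF)\big)\le C\kappa^2\theta^2
\]
almost everywhere in $Q$. The constant is independent of $Q$ and $\bF$.
\end{lemma}

\begin{proof}
Write $\bF=\sum_i a_i\gamma_i\,b_i\otimes n_i$ as in Lemma~\ref{matrix}(b). With
the sawtooth $\zeta$ of Lemma~\ref{saw}, set
\begin{equation}\label{formula}
\ell(x)=\big(h^{1/3}t(x)^{2/3}-h\big)_+,\qquad
z=I_h\sum_i\gamma_i\,\zeta\big(n_i\cdot x+\sigma,\ell(x),a_i\big)\,b_i .
\end{equation}
On a simplex not contained in $Q$ we have $t\le h$, hence $\ell=0$ and $z=0$.
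The first two bounds follow from Lemma~\ref{saw}, because $\ell$ is
$1$-Lipschitz. The second bound implies the third where $t<4h$.

Let $x$ lie in a simplex $T$, with $t(x)\ge4h$. Then
\[
|\ell-\ell(x)|\le h\theta(x)\ \text{ on }T,\qquad h/\ell(x)\le2\theta(x)^2 .
\]
Replace $\ell$ by the constant $\ell(x)$ in \eqref{formula}. This changes the
nodal values on $T$ by at most $C\kappa h\theta(x)$, so it changes $\nabla z$ by
at most $C\kappa\theta(x)$. Outside a set of phases of measure at most
$Ch/\ell(x)\le C\theta(x)^2$, none of the frozen sawtooth functions has a kink
on $T$. For such a phase, $\bF$ plus the frozen gradient is
$\sum_i\pm\gamma_ib_i\otimes n_i$, with the plus sign whenever $a_i=1$. This
matrix lies in $\calK(\bF)$. For the remaining phases the distance is at most
$C\kappa$.
\end{proof}

We turn to lower bounds. Let $d=3$, and suppose that a relaxed solution
$\bar u$ is simply folded near a closed ball $B\subset\Omega$ of radius $r$. Let
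$B'$ be the concentric ball of radius $r/2$. For $u\in\calU$ and Lipschitz
$\phi:\Omega\to\R^q$, put
\begin{gather*}
w=(u-\bar u,\phi),\qquad e^2=\Pi(u,\phi)-P_0,\\
\omega(\ell)=\sup_{|\xi|\le\ell}\|\nabla w(\cdot+\xi)-\nabla w\|_{L^2(B')} .
\end{gather*}
Let $H(x)$ be the integrand in \eqref{ident}, so that $\int H=e^2$. On $B$, for
every unit vector $\tau\perp n$,
\begin{equation}\label{basic}
|\partial_\tau w|\le C\sqrt H,\qquad |\partial_nw|\ge c-C\sqrt H,\qquad
|\nabla w|^2\le C(1+\sqrt H).
\end{equation}
The first bound follows from $\bS:\nabla w^T\nabla w\le2H$. The other two follow
from $|\bD|\le C\sqrt H$. In particular
$|\partial_n(u,\phi)|^2=n\cdot\bC n+O(\sqrt H)$, whereas
$|\partial_n\bar u|^2=n\cdot\bC n-n\cdot\bM n$ and $n\cdot\bM n\ge c$. No
constant here or in the next two lemmas depends on $q$.

The next lemma says that a state of low energy must oscillate on a short scale.
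It does not involve the mesh. The proof adapts the commutator argument for
subelliptic estimates, which originates in H\"ormander's work \cite{Ho}.

\begin{lemma}[Cost of twist]\label{twist}
Suppose that $n\cdot\curl n\ne0$ on $B$. If $e\le1$ and $0<\ell\le r/4$, then
\[
c\le e^2/\ell+e+\omega(\ell).
\]
\end{lemma}

\begin{proof}
Choose a smooth orthonormal frame $X,Y$ of $n^\perp$ on $B$. Regard vector
fields as derivations and let $Z=XY-YX$. Since
$n\cdot Z=-(X\times Y)\cdot\curl n\ne0$, the bounds \eqref{basic} give
$|Zw|\ge c-C\sqrt H$. Fix a nonzero cutoff $0\le\eta\in C_c^\infty(B')$. With
norms taken in $L^2(B)$,
\begin{equation}\label{zlow}
\int\eta|Zw|^2\ge c-Ce^2,\qquad \|Xw\|+\|Yw\|\le Ce,\qquad\|\nabla w\|\le C .
\end{equation}

Let $w_\ell=w*\varrho_\ell$ be a mollification of radius $\ell$, and put
$\psi=\eta\,Zw_\ell$. For $x\in B'$, with summation over $i$,
\[
X^i(x)\,\partial_i\partial_jw_\ell(x)
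=\int\partial_j\varrho_\ell(x-y)
\Big[(Xw)(y)+\big(X^i(x)-X^i(y)\big)\partial_iw(y)\Big]dy .
\]
By Young's inequality this has norm at most $C(e/\ell+1)$ in $L^2(B')$. The
same holds for $Y$. The other terms of $X\psi$ and $Y\psi$ contain only first
derivatives of $w_\ell$. Hence
\[
\|\psi\|+\|X\psi\|+\|Y\psi\|\le C(e/\ell+1).
\]
Integration by parts, valid for $w\in H^1$ by density, now gives
\begin{align*}
\int Zw\cdot\psi
&=\int Xw\cdot(Y\psi+\psi\dv Y)-\int Yw\cdot(X\psi+\psi\dv X)\\
&\le C(e^2/\ell+e).
\end{align*}
On the other hand,
\[
\int\eta|Zw|^2-\int Zw\cdot\psi=\int\eta\,Zw\cdot Z(w-w_\ell)\le C\omega(\ell).
\]
Add these two inequalities and use \eqref{zlow}.
\end{proof}

A misaligned mesh limits such oscillations. The limit is stricter for the
primal problem than for the lifted one, and this difference produces the gap.

\begin{lemma}[Cost of the mesh]\label{mesh}
Let the meshes be structured, and suppose that $n$ is nowhere on $B$ parallel
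to a face normal. Let $u\in\calU_h$, $e\le1$ and $h\le\ell\le r/4$.
\begin{enumerate}
\item[(a)] If $\phi=0$, then $\omega(\ell)\le C\big(e\sqrt{\ell/h}+\ell\big)$.
\item[(b)] If $k=1$ and $\phi\in X_h^q$, then
$\omega(\ell)\le C\big(e\,\ell/h+\ell\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $|\xi|\le\ell$. For almost every $x\in B'$, the segment $[x,x+\xi]$ passes
from one simplex to the next through the interiors of at most $C\ell/h$ faces.
All these simplices lie in $B$, and we consider only simplices in $B$. The
points $x$ whose segment crosses a given face form a set of measure at most
$Ch^2\ell$.

(a) Choose a point $x_T$ in each simplex $T$. Choose a sign $s_T$ such that, on
at least half of $T$, the matrix $\bF^{s_T}(x_T)$ is the nearer of
$\bF^\pm(x_T)$ to $\nabla u$. Put
$\varepsilon_T=\sup_T|\nabla u-\bF^{s_T}(x_T)|$. Lemmas~\ref{wells}
and~\ref{remez} give
\begin{equation}\label{eps}
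\sum_T h^3\varepsilon_T^2\le C(e^2+h^2).
\end{equation}

Suppose that $T$ and $T'$ share a face and $s_T\ne s_{T'}$. By hypothesis there
is a unit vector $\tau$ tangent to this face with $|\tau\cdot n(x_T)|\ge c$. The
derivative $\partial_\tau u$ is continuous across the face, while
$|(\bF^+-\bF^-)\tau|\ge c$ by \eqref{two}. Thus
$\varepsilon_T+\varepsilon_{T'}\ge c-Ch$. By \eqref{eps} there are at most
$C(e^2+h^2)h^{-3}$ such faces. The points whose segment crosses one of them
form a set of measure at most $C(e^2+h^2)\ell/h$.

Consider the bounded field that equals $\bF^{s_T}(x)-\nabla\bar u(x)$ on $T$. It
changes by $O(\ell)$ along all the other segments. By \eqref{eps}, its $L^2$
distance from $\nabla w$ is at most $C(e+h)$. Therefore
\[
\omega(\ell)^2\le C(e^2+h^2)(1+\ell/h)+C\ell^2\le C(e^2\ell/h+\ell^2).
\]

(b) Now $\nabla(u,\phi)$ is piecewise constant. Across a face $T\cap T'$ with
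normal $\nu$, its jump has the form $J=j\otimes\nu$. Choose a unit vector
$\tau\perp n(x_T)$ with $|\tau\cdot\nu|\ge c$. Then $|J|\le C|J\tau|$. For
$x\in T$ and $x'\in T'$,
\[
|J\tau|\le|\partial_\tau w(x)|+|\partial_\tau w(x')|+Ch .
\]
On $T\cup T'$ we have $|\partial_\tau w|\le C\sqrt H+Ch|\nabla w|$ by
\eqref{basic}. Squaring, averaging over $x$ and $x'$, and summing over the
faces gives $\sum h^3|J|^2\le C(e^2+h^2)$. The Cauchy--Schwarz inequality along
each segment yields
\[
\omega(\ell)^2\le C\,\frac\ell h\,h^2\ell\sum|J|^2+C\ell^2
\le C(e^2\ell^2/h^2+\ell^2).\qedhere
\]
\end{proof}

We can now state the main result. Recall that $0\le P_h-D_h\le P_h-P_0$.

\begin{thm}[Sharp duality gap]\label{main}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] If there is a regular relaxed solution $\bar u$, then
\[
P_h-P_0\le Ch^{1/2},\qquad D_h-P_0\le Ch^{2/3}.
\]
\item[(ii)] If in addition $d=3$, $\bar u$ is twisted and the meshes are
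structured, then
\[
c\,h^{1/2}\le P_h-D_h\le P_h-P_0\le Ch^{1/2}.
\]
For $k=1$ one also has $D_h-P_0\ge c\,h^{2/3}$.
\item[(iii)] Suppose that a relaxed solution extends to a simply folded map on
a neighborhood of $\overline\Omega$. If $d=2$, or if $d=3$ and
$n\cdot\curl n=0$ on that neighborhood, then $P_h-P_0\le Ch^{2/3}$.
\item[(iv)] Suppose that $V$ is quadratic, $\Omega$ is convex and
$\Gamma=\partial\Omega$. Then $P_h-P_0\le Ch^{1/3}$ for every $f\in L^2$, with
no assumption on relaxed solutions.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with a general inequality. Take $v\in\calU_h$, finitely many disjoint
open cells $Q$ that cover $\Omega$ up to a null set, and a matrix $\bF_Q$ for
each cell. Let $z$ be the sum of the functions that Lemma~\ref{fold} gives for
the pairs $(Q,\bF_Q)$, and define $t$ and $\theta$ cell by cell. Apply
\eqref{point} with $\bF=\bF_Q$. Since $\int_Q\nabla z=0$ and $\overline W$ is
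convex,
\begin{equation}\label{round}
\Pi(v+z)\le\overline\Pi(v)+|L(z)|+\sum_Q\int_QH(\bF_Q;\nabla v+\nabla z,0).
\end{equation}

\medskip
(i) \emph{The primal bound.} Let $v=I_h\bar u$. Its gradient is bounded, and
the simplices that meet some $\partial\Omega_j$ have total volume $O(h)$. On
the other simplices the $H^2$ interpolation estimate applies. Hence
\begin{equation}\label{interp}
\|\nabla v-\nabla\bar u\|_2^2\le Ch,\qquad \overline\Pi(v)\le P_0+Ch .
\end{equation}
The second bound uses the Euler--Lagrange equation and the local Lipschitz
continuity of $\nabla\overline W$.

Extend each $\nabla\bar u|_{\Omega_j}$ to a bounded function in $H^1(\R^d)$. As
cells, take the intersections of the $\Omega_j$ with the open cubes of a grid
of side $\rho$. Let $\bF_Q$ be the mean of the corresponding extension over the
whole cube. Poincar\'e's inequality gives
$\sum_Q\int_Q|\nabla\bar u-\bF_Q|^2\le C\rho^2$. Also $|\{t<s\}|\le Cs/\rho$ for
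$s>0$, so that $\int\theta^2\le C(h/\rho)^{2/3}$. By \eqref{round},
Lemma~\ref{fold} and Lemma~\ref{matrix}(c),
\[
P_h\le\EE\,\Pi(v+z)\le
P_0+C\big(h+h^{1/3}\rho^{2/3}+\rho^2+(h/\rho)^{2/3}\big).
\]
Take $\rho=h^{1/4}$.

\emph{The dual bound.} We use wave packets, in the spirit of \cite{CF}. Let
$0\le\chi\le1$ be Lipschitz, let $\ell\ge h$, and let $n$ be a constant unit
vector. Freezing $\chi$ on each simplex shows that
\begin{equation}\label{wave}
\big|\nabla I_h\big(\ell\chi\exp(\mathrm i\,n\cdot x/\ell)\big)
-\mathrm i\,\chi\exp(\mathrm i\,n\cdot x/\ell)\,n\big|
\le C(\ell\Lip\chi+h/\ell).
\end{equation}
Now put $\rho=h^{1/3}$ and $\ell=h^{2/3}$. Choose $\chi_p\ge0$ with
$\sum_p\chi_p^2=1$ and $\Lip\chi_p\le C/\rho$, supported in cubes of side
$2\rho$ with bounded overlap.

Work on one piece $\Omega_j$. Let $\bF_p$ be the mean of the extended gradient
over the $p$-th cube, and write the spectral decomposition
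$\bM(\bF_p)=\sum_im_{pi}\,n_{pi}\otimes n_{pi}$. Put
\[
\eta=\min\big\{1,(\dist(\cdot,\R^d\setminus\Omega_j)-h)_+/\ell\big\}.
\]
As components of $\phi$, take the real and imaginary parts of all the functions
\[
\sqrt{m_{pi}}\;I_h\big(\ell\,\eta\,\chi_p\exp(\mathrm i\,n_{pi}\cdot x/\ell)\big).
\]
They belong to $X_h$ and vanish outside $\Omega_j$. Only boundedly many are
nonzero on any simplex, so $\bN=\nabla\phi^T\nabla\phi$ is bounded by
\eqref{wave}.

Outside a layer of volume $O(\ell)$, we have $\eta=1$ on the whole simplex.
There \eqref{wave} gives, with $\bS=\bS(\nabla\bar u)\succeq0$,
\[
\Big|\bN-\sum_p\chi_p^2\,\bM(\bF_p)\Big|\le Ch^{1/3},\qquad
\bS:\bN\le2\sum_p\chi_p^2\,\bS:\bM(\bF_p)+Ch^{2/3}.
\]
By Lemma~\ref{matrix}(a), at these points
\[
H(\nabla\bar u;\nabla v,\bN)\le
C\Big(|\nabla v-\nabla\bar u|^2+\sum_p\chi_p^2|\nabla\bar u-\bF_p|^2+h^{2/3}\Big).
\]
In the layer, $H$ is bounded. Collect the components from all the pieces.
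Theorem~\ref{lift}, \eqref{interp} and Poincar\'e's inequality give
$D_h-P_0\le C(h+\rho^2+h^{2/3}+\ell)\le Ch^{2/3}$.

\medskip
(ii) On a ball where $n\cdot\curl n\ne0$, the continuous field $n$ is not
constant, so it takes infinitely many values. Hence there is a smaller closed
ball $B$ on which $n$ is never parallel to a face normal.

Let $u$ minimize $(\calP_h)$ and let $\phi=0$, so that $e^2=P_h-P_0$.
Lemmas~\ref{twist} and~\ref{mesh}(a) with $\ell=h^{1/2}$ give
\[
c\le\big(eh^{-1/4}\big)^2+C\,eh^{-1/4}+Ch^{1/2}.
\]
Thus $P_h-P_0\ge ch^{1/2}$. Subtracting the dual bound in (i) gives
$P_h-D_h\ge ch^{1/2}$ for small $h$.

For $k=1$, let $(u,\phi)$ be a minimizer in Theorem~\ref{lift}, so that
$e^2=D_h-P_0$. Lemmas~\ref{twist} and~\ref{mesh}(b) with $\ell=h^{2/3}$ give
\[
c\le\big(eh^{-1/3}\big)^2+C\,eh^{-1/3}+Ch^{2/3}.
\]
Thus $D_h-P_0\ge ch^{2/3}$.

\medskip
(iii) By the Frobenius theorem, locally $n=\nabla\varphi/|\nabla\varphi|$ with
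$\varphi$ smooth. Cut $\Omega$ by a grid, independent of $h$, so fine that
$\varphi,\gamma,a,b$ are defined and smooth near the closure of each cell. In
each cell replace \eqref{formula} by
\[
z=I_h\Big[\frac{\gamma}{|\nabla\varphi|}\,
\zeta\big(\varphi+\sigma,\ell,a\big)\,b\Big],
\]
with the same function $\ell(x)$. The gradient of $z$ is bounded.

On a simplex containing a point with $t\ge4h$, freeze
$\gamma,a,b,|\nabla\varphi|,\ell$ at that point and linearize $\varphi$. By
Lemma~\ref{saw}, the nodal values change by at most
$Ch(h+\ell+\theta)\le Ch\theta$. Away from its kinks, the frozen function has
gradient $\gamma(\pm1-a)b\otimes n$. As in Lemma~\ref{fold}, it has a kink on
the simplex with probability at most $C\theta^2$. Hence $u=I_h\bar u+z$
satisfies $\EE\dist^2(\nabla u,\{\bF^\pm\})\le C\theta^2$. By \eqref{ident} and
Lemma~\ref{matrix}(c),
\[
P_h-P_0\le C\int_\Omega\theta^2\le Ch^{2/3}.
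\]

\medskip
(iv) Put $\delta=h^{1/3}$ and $\rho=h^{1/2}$, and assume $0\in\Omega$. Choose
$g+y\in\calU$ with $\overline\Pi(g+y)\le P_0+\delta$, and extend $y$ by zero.
Coercivity gives $\|\nabla y\|_4\le C$. Mollify the function
$(1-\delta)y(x/(1-\delta))$ with radius $c\delta$, and call the result
$y_\delta$. For small $c$ it is supported in $\Omega$, and
\[
\|y_\delta-y\|_2\le C\delta,\qquad \|\nabla y_\delta\|_4\le C,\qquad
\|\nabla^2y_\delta\|_4\le C/\delta .
\]
Apply Jensen's inequality on $\R^d$ to the convex function
$\overline W(\nabla g+\cdot)-\overline W(\nabla g)$. It gives
$\overline\Pi(g+y_\delta)\le P_0+C\delta$. Since
$|\nabla\overline W(\bF)|\le C(1+|\bF|)^3$, the map $v=g+I_hy_\delta$ satisfies
$\overline\Pi(v)\le P_0+C(\delta+h/\delta)$.

Cut $\Omega$ by a grid of side $\rho$, and let $\bF_Q$ be the mean of
$\nabla g+\nabla y_\delta$ over the cube. On $Q$ put $K_Q=1+|\bF_Q|$ and
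$R=|\nabla v-\bF_Q|$. The cells are convex, and
\[
\sum_Q\rho^dK_Q^4\le C,\qquad \|R\|_4\le C\rho/\delta,\qquad
\int_Q\theta^2\le C\rho^d(h/\rho)^{2/3}.
\]
Lemma~\ref{fold} and Lemma~\ref{matrix}(c) give
\begin{equation}\label{weighted}
\EE\,H(\bF_Q;\nabla v+\nabla z,0)\le C\big(K_Q^2R^2+R^4+K_Q^4\theta^2\big).
\end{equation}
Inserting this in \eqref{round}, we obtain
\[
P_h-P_0\le C\big(\delta+h/\delta+h^{1/3}\rho^{2/3}+(\rho/\delta)^2+(h/\rho)^{2/3}\big)
\le Ch^{1/3}.\qedhere
\]
\end{proof}

Two consequences bear on the questions of \cite{MG}.

\begin{cor}\label{unique}
In the setting of Theorem~\ref{main}(ii), fix a small $h$. For every
sufficiently small change $f'\in X_h^d$ of the body force, the duality gap is
at least $ch^{1/2}$, so $\Xi$ has no stationary point with $\bS\in\calS_a^+$.
For almost every such $f'$, the minimizer of $(\calP_h)$ is unique.
\end{cor}

\begin{proof}
By Theorem~\ref{lift}, both $P_h$ and $D_h$ are finite concave functions of
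$f'$. They are therefore continuous and almost everywhere differentiable. Each
minimizer $u$ gives the supergradient $f'\mapsto-\int f'\cdot u$ of $P_h$. At a
point of differentiability, the difference of two minimizers lies in $X_h^d$
and is orthogonal to $X_h^d$, so it vanishes.
\end{proof}

\begin{cor}\label{algo}
Let $V$ be quadratic and suppose that there is a relaxed solution in
$H^2(\Omega)$. Let the mesh refine a coarse mesh of the family, of size
$\rho\asymp h^{1/4}$. Let $v$ minimize the convex function $\overline\Pi$ over
the admissible piecewise linear maps on the coarse mesh. Define $z$ by
\eqref{formula} in each coarse simplex, with $\bF=\nabla v$. Then
\[
\EE\,\Pi(v+z)\le P_0+Ch^{1/2}\le P_h+Ch^{1/2}.
\]
\end{cor}

\begin{proof}
Comparison with the coarse interpolant of $\bar u$ gives
$\overline\Pi(v)\le P_0+C\rho^2$, and hence $\|\nabla v\|_4\le C$. Apply
\eqref{round} and \eqref{weighted} with $R=0$.
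\end{proof}

\begin{remark}
If $(\calP_h)$ has $N$ unknowns, the convex problem in Corollary~\ref{algo} has
only $O(N^{1/4})$. In the setting of Theorem~\ref{main}(ii), even the exact
global minimizer of $(\calP_h)$ does not approach $P_0$ at a better order.
\end{remark}

\begin{remark}
As in \cite{MG,LR}, the constraint $\det\nabla u>0$ is not imposed, and the
folds reverse orientation. The lower bounds use structured meshes only to find
a ball on which the faces are misaligned with the creases. They are not
asserted for meshes fitted to the microstructure.
\end{remark}

\section{Examples}

Let $\Omega=(0,1)^3$, with the Kuhn triangulation of a cubic grid. Its face
normals are parallel to the vectors $e_i$ and $e_i-e_j$. We take the
St.~Venant--Kirchhoff material with $\lambda=\mu=1$.

Let $s_1\ge s_2\ge s_3$ be the eigenvalues of $\bF^T\bF$, let $n$ be a unit
eigenvector for $s_3$, and put $s_*=(5-s_1-s_2)/3$. If $s_2>s_*>s_3$, then
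\eqref{compl} shows that
\begin{equation}\label{svk}
\bM=(s_*-s_3)\,n\otimes n,\qquad \bS=\bC-s_*\bI .
\end{equation}
On this open set of matrices, \eqref{simple} holds and $\bS$ is analytic in
$\bF$.

\subsection{A helical shear}

Clamp the face $x_3=0$ with $g(x)=x$. Put $p=(\cos x_3,\sin x_3,0)$, let $p'$ be
its derivative in $x_3$, and consider
\[
\bar u(x)=x+\tfrac1{\sqrt2}(\sin x_3,\,1-\cos x_3,\,0),\qquad
\bF=\nabla\bar u=\bI+\tfrac1{\sqrt2}\,p\otimes e_3 .
\]
This deformation preserves volume. Here $(s_1,s_2,s_3)=(2,1,\frac12)$ and
$s_*=\frac23$, so $\bS$ has eigenvalues $\frac43,\frac13,0$. Moreover
\[
n=\frac{\sqrt2\,p-e_3}{\sqrt3},\qquad n\cdot\curl n=-\frac23,
\]
\[
\bF\bS=\tfrac49(2p+\sqrt2\,e_3)\otimes(p+\sqrt2\,e_3)+\tfrac13\,p'\otimes p'.
\]
Apply the body force $f=-\dv(\bF\bS)=-\frac{8\sqrt2}{9}p'$ and the traction
$f_s=\bF\bS\nu$, where $\nu$ is the outer normal. By convexity, $\bar u$ is a
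relaxed solution. It is regular and twisted, so $P_h-D_h\asymp h^{1/2}$ for
every degree $k$.

\subsection{A homogeneous shear}

Let $\bF_0=\bI+\frac1{\sqrt2}e_1\otimes e_3$. Prescribe $g=\bF_0x$ on the whole
boundary and apply no load. Then $\bar u=g$, $\bM=\frac16n\otimes n$, and
$n=(\sqrt2,0,-1)/\sqrt3$ is parallel to no face normal. We show that
$P_h-D_h\asymp h^{2/3}$, so that Theorem~\ref{main}(iii) is sharp. The estimate
of $P_h-P_0$ is a discrete form of the Kohn--M\"uller law.

Let $u$ minimize $(\calP_h)$. Since $e_2\perp n$ and $w=u-\bar u$ vanishes on
the boundary, \eqref{basic} and Poincar\'e's inequality in the direction $e_2$
give $\|w\|_2\le Ce$. By \eqref{basic} and Lemma~\ref{mesh}(a),
\[
c-Ce\le\|\nabla w\|_{L^2(B')}\le\|\nabla w_\ell\|_{L^2(B')}+\omega(\ell)
\le C\big(e/\ell+e\sqrt{\ell/h}+\ell\big).
\]
The choice $\ell=h^{1/3}$ gives $P_h-P_0\ge ch^{2/3}$.

For the dual, let $t=\dist(\cdot,\partial\Omega)$. Let $\chi(s)=\cos(\pi s/2)$
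on $[-1,1]$ and $\chi=0$ elsewhere. For $j\ge1$ put
\[
\chi_j=\chi\big(\log_2(t/h)-j\big),\qquad \ell_j=2^{j/2}h .
\]
Then $\sum\chi_j^2=1$ where $t\ge2h$, and all $\chi_j$ vanish where $t\le h$.
Let $\phi$ consist of the real and imaginary parts of
$6^{-1/2}I_h(\ell_j\chi_j\exp(\mathrm i\,n\cdot x/\ell_j))$. The error in
\eqref{wave} is $O(2^{-j/2})$, so
$H(\bF_0;\bF_0,\nabla\phi^T\nabla\phi)\le C\min\{1,h/t\}$. Hence
$D_h-P_0\le Ch\log(1/h)$, and the claim follows.

\subsection{A small load changes the exponent}

Keep the boundary condition of the second example and fix $x_0\in\Omega$.
Choose a polynomial map $\psi$ that vanishes on $\partial\Omega$, has
$\nabla\psi(x_0)=0$, and has at $x_0$ the second derivatives that the helical
shear has at the origin. A suitable polynomial multiple of
$\prod_ix_i(1-x_i)$ has these properties.

For small $\varepsilon$, the map $\bar u=\bF_0x+\varepsilon\psi$ is simply
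folded by \eqref{svk}. It is a relaxed solution for the analytic body force
$f=-\dv(\bF\bS)=O(\varepsilon)$. For a fixed value of $\nabla\bar u(x_0)$, the
number $n\cdot\curl n$ at $x_0$ is linear in $\nabla^2\bar u(x_0)$. It therefore
equals $-2\varepsilon/3$. Thus an arbitrarily small analytic load changes the
order of the gap from $h^{2/3}$ to $h^{1/2}$.

\section{Future Research}

The following questions are not settled here.
\begin{itemize}
\item Without regularity of the relaxed solution, the worst exponent in the
setting of Theorem~\ref{main}(iv) lies between $1/3$ and $1/2$. What is it? Is
it $1/2$ for all smooth loads?
\item In two dimensions there is no twist. Does the bound $O(h^{2/3})$ hold for
every regular relaxed solution, including those whose stress changes rank?
\end{itemize}

\section{Appendix: Some Lemmas on Matrices, Sawteeth and Polynomials}

\begin{lemma}\label{matrix}
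\begin{enumerate}
\item[(a)] The maps $\bM,\bC,\bS$ are locally Lipschitz in $\bF$. On bounded
sets, $\bS(\bF):\bM(\bF')\le C|\bF-\bF'|^2$.
\item[(b)] One can write $\bF=\sum_{i=1}^da_i\gamma_i\,b_i\otimes n_i$ with
orthonormal $b_i$, unit $n_i$, $0\le a_i\le1$ and
$0\le\gamma_i\le\sqrt{\tr\bC}$, in such a way that
$\sum_i\epsilon_i\gamma_i\,b_i\otimes n_i\in\calK(\bF)$ for all signs
$\epsilon_i$ that equal $1$ when $a_i=1$.
\item[(c)] On bounded sets, $H(\bF;\bB,0)\le C\dist^2(\bB,\calK(\bF))$. If $V$
is quadratic, then for all $\bF,\bB$ we have $|\bS|+|\bC|\le C(1+|\bF|)^2$ and
\[
H(\bF;\bB,0)\le C(1+|\bF|+|\bB|)^2\dist^2(\bB,\calK(\bF)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $V(\bA)\le V(\bE)$, the matrix $\bA=\bE+\frac12\bM$ is locally
bounded. By \eqref{compl},
\[
0\le\bS:\bM'\le\bS:\bM'+\bS':\bM=-(\bS-\bS'):(\bM-\bM').
\]
Consequently, on bounded sets,
\begin{align*}
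c|\bA-\bA'|^2&\le(\bS-\bS'):(\bA-\bA')\\
&\le(\bS-\bS'):(\bE-\bE')\le C|\bA-\bA'|\,|\bE-\bE'|.
\end{align*}
This gives the Lipschitz bounds. The first display then gives the quadratic
bound.

(b) Since $\bF^T\bF\preceq\bC$, we have $\bF=\mathbf R\,\bC^{1/2}$ with
$\mathbf R$ of operator norm at most $1$. Take a singular value decomposition
$\mathbf R=\sum a_i\,b_i\otimes v_i$ and write $\bC^{1/2}v_i=\gamma_in_i$. Then
\[
\bC=\sum\gamma_i^2\,n_i\otimes n_i,\qquad
\bM=\sum(1-a_i^2)\gamma_i^2\,n_i\otimes n_i .
\]
By \eqref{compl}, $\gamma_i\bS n_i=0$ whenever $a_i<1$. Both conditions in the
definition of $\calK(\bF)$ follow.

(c) Let $\bB_0\in\calK(\bF)$. The first term of $H$ equals
$\frac12\bS:(\bB-\bB_0)^T(\bB-\bB_0)$. Also
$|\bD|\le(|\bB|+|\bB_0|)|\bB-\bB_0|$ and $|\bB_0|^2=\tr\bC$. This proves the
first bound. For quadratic $V$, the second term of $H$ is at most $C|\bD|^2$
globally, and $V(\bA)\le V(\bE)$ gives $|\bA|\le C(1+|\bF|)^2$.
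\end{proof}

\begin{lemma}\label{wells}
If \eqref{simple} holds at $\bF$, then $\calK(\bF)$ consists of two matrices
$\bF^\pm=\bF+\gamma(\pm1-a)b\otimes n$, with $\gamma>0$, $|a|<1$ and $|b|=1$.
Uniformly on compact sets of such $\bF$,
\[
H(\bF;\bB,0)\ge c\dist^2(\bB,\{\bF^+,\bF^-\})\qquad\text{for all }\bB .
\]
\end{lemma}

\begin{proof}
By \eqref{compl}, $\bM=m\,n\otimes n$ with $m>0$. Since $\bC\succ0$, the matrix
$\bF$ is injective on $n^\perp$. Let $b$ be a unit normal to $\bF(n^\perp)$, so
that $\bF^Tb=\alpha n$ for some $\alpha$. Put $\gamma=\sqrt{\alpha^2+m}$ and
$a=\alpha/\gamma$. Direct substitution shows that $\bF^\pm\in\calK(\bF)$.

If $H\ge1$, the inequality follows from $|\bB|^2\le C(1+\sqrt H)$. Let $H\le1$
and put $y=(\bB-\bF)n$. Then $\bB$ is bounded, and the first term of $H$ gives
$\bB=\bF+y\otimes n+O(\sqrt H)$. The second term gives
\[
\bF^Ty\otimes n+n\otimes\bF^Ty+(|y|^2-m)\,n\otimes n=O(\sqrt H).
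\]
Testing with $\tau\perp n$ and $n$ shows that $y=\beta b+O(\sqrt H)$ for some
$\beta$. Testing with $n$ twice shows that
$(\beta+\alpha)^2-\gamma^2=O(\sqrt H)$. Hence
$\beta=\pm\gamma-\alpha+O(\sqrt H)$. This proves the inequality, which also
excludes any further wells.
\end{proof}

\begin{lemma}\label{saw}
There is a function $\zeta(s,\ell,a)$ on $\R\times[0,1]\times[-1,1]$ with
$0\le\zeta\le\ell$, $\zeta(s,\ell,1)=0$ and
\[
|\zeta(s,\ell,a)-\zeta(s',\ell',a')|\le2|s-s'|+2|\ell-\ell'|+\ell|a-a'| .
\]
For $\ell>0$ it is $1$-periodic and piecewise affine in $s$. Its slopes lie in
$\{1-a,-1-a\}$, and it has at most $4/\ell$ kinks in $[0,1)$.
\end{lemma}

\begin{proof}
For $\ell>0$ choose $\Lambda=2^{-j}$ with $\Lambda/2<\ell\le\Lambda$, and put
$A_\ell=\Lambda\mathbb Z\cup(\ell+\Lambda\mathbb Z)$. Put $A_0=\R$. The gaps of
$A_\ell$ have length at most $\ell$. As $\ell$ decreases to $\Lambda/2$, the set
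$A_\ell$ tends to $A_{\Lambda/2}$. Hence $\ell\mapsto A_\ell$ is $1$-Lipschitz
for the Hausdorff distance. Define
\[
\zeta(s,\ell,a)=\min_{p\in A_\ell}\big(|s-p|-a(s-p)\big).
\]
The function $r\mapsto|r|-ar$ is nonnegative, $2$-Lipschitz and monotone on
each half-line. The minimum is therefore attained at an endpoint of the gap
containing $s$, and the graph over each gap is a tent. There are at most two
gaps in each period $\Lambda\ge\ell$. All the assertions follow.
\end{proof}

\begin{lemma}[Remez-type inequality]\label{remez}
Let $p$ be a matrix-valued polynomial of degree at most $k$ on a simplex $T$.
If $A\subset T$ and $|A|\ge|T|/2$, then $|T|\sup_T|p|^2\le C\int_A|p|^2$.
\end{lemma}

\begin{proof}
By affine invariance, fix $T$ and assume $\sup_T|p|=1$. There is an
$\varepsilon>0$ with $|\{|p|<\varepsilon\}|\le|T|/4$ for all such $p$.
Otherwise, by compactness, a nonzero polynomial would vanish on a set of
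positive measure. Thus $\int_A|p|^2\ge\varepsilon^2|T|/4$.
\end{proof}

\end{document}
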